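# Deep Linear Transformers Can Emulate Every Learning Rule That Is Polynomial in the Gram Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear self-attention layer can transform regression tokens exactly as one step of gradient descent does (von Oswald et al., 2023). We determine all the learning rules for which a deep network can do the same. Our networks consist of bias-free linear attention over the whole context, with a linear embedding and readout. The rules they emulate exactly are precisely the polynomials in the Gram matrix of the context. For inputs of dimension at least two, every such rule needs only one head per layer and one extra token coordinate per label coordinate. Some rules cannot be emulated without an extra coordinate, so for scalar labels this width is minimal. With at most one further coordinate, the depth of our construction has the optimal order in the degree of the rule, for fixed dimensions. Finally, we consider single-head stacks with no extra coordinate. On compact sets of nonzero Gram matrices, their predictions uniformly approximate those of any continuous rule. When the context inputs are almost surely not all zero, their token updates approximate those of any measurable rule in probability. All results concern the existence of weights, and the approximation results come without a depth bound.

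## 1 Introduction

Transformers can learn from examples placed in their input. A productive way to study this ability is to write down weights under which the forward pass runs a known algorithm. The basic result of this kind is Proposition 1 of von Oswald et al. (2023). It shows that one head of linear self-attention maps every token $(x_j,y_j)$ to $(x_j,\,y_j-\Delta Wx_j)$, where $\Delta W$ is a gradient step on the squared loss of the context.

This architecture looks very limited. It has no MLP, and the data occupy every coordinate of the tokens, leaving no room for intermediate results. We ask which other updates $\Delta W$ it can produce when its layers are stacked.

Let $D$ be the dimension of a token $e_j=(x_j,y_j)$, and let $G=\sum_i e_ie_i^\top$ be the Gram matrix of the context. For the attention-only model defined in Section 2, with inputs of dimension at least two, we prove the following.

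- **A characterization.** An update $\Delta W$ can be emulated exactly if and only if it is a polynomial in $G$. One head per layer and one extra copy of the label always suffice, and the same weights serve every context length (Proposition 1).
- **Lower bounds.** For scalar labels, $D+1$ is the least width at which all polynomial rules can be emulated. At width $D+2$ and for fixed $D$, the single-head depth needed for all rules of degree $k$ is $\Theta(k^{D(D+1)/2})$ (Proposition 2).
- **Universality at the original width.** Single-head stacks of width $D$ approximate the predictions of every continuous rule on compact sets of nonzero Gram matrices. If the context inputs are almost surely not all zero, they also approximate the token updates of every measurable rule in probability (Proposition 3). This includes the Bayes predictor under Gaussian noise of unknown level (Proposition 4).

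The closest earlier work is by Vladymyrov et al. (2024). They prove that a linear Transformer of the original width always predicts with a linear model whose coefficients depend on the context. They show that the GD$^{++}$ scheme of von Oswald et al. converges at a second-order rate, and that two layers can adapt to two noise levels as the context length tends to infinity. For richer noise distributions their evidence is empirical. Our results supply a converse to their structural theorem by describing which dependences on the context can be attained.

Other constructions treat particular algorithms. These include preconditioned gradient descent (Ahn et al., 2023; Zhang et al., 2024), Chebyshev iteration (Gatmiry et al., 2024) and Newton-type iterations (Fu et al., 2024; Giannou et al., 2024; Lutz et al., 2025). With MLPs and wider tokens, Akyürek et al. (2023) obtain ridge regression, and Bai et al. (2023) obtain the Lasso and algorithm selection. The universality theorems of Yun et al. (2020) and Furuya et al. (2025) use softmax attention together with MLPs. To our knowledge, no earlier result characterizes the rules available to linear attention at the original width, or identifies the least width for exact emulation.

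We borrow several ideas.

- Computing in a few registers whose contents must be restored goes back to Ben-Or and Cleve (1992) and underlies catalytic computation (Buhrman et al., 2014). Our register program uses a three-term recurrence, as in Clenshaw (1955).
- Extracting derivatives from conjugated shears is in the spirit of Derksen's theorem on tame automorphisms (see van den Essen, 2000).
- Approximation by flows and their Lie brackets follows Andersén and Lempert (1992) and the control-theoretic view of deep networks (Cuchiero et al., 2020; Agrachev and Letrouit, 2024).
- Storing an index in the fine digits of one number resembles the coding argument of Park et al. (2021).

## 2 Linear self-attention *can* emulate every polynomial rule

A prompt consists of context tokens $e_i=(x_i,y_i)\in\mathbb R^{N_x}\times\mathbb R^{N_y}$ for $i\le N$, and a test token $e_{N+1}$. We write

$$D=N_x+N_y,\qquad n=\frac{D(D+1)}2,\qquad m_k=\binom{n+k}{k}-1 .$$

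Thus $G=\sum_{i\le N}e_ie_i^\top$ has $n$ independent entries, and $m_k$ counts their monomials of degrees $1,\dots,k$. The blocks of $G$ are $G_{xx},G_{xy},G_{yx},G_{yy}$.

As in the construction of von Oswald et al., keys and values come from the $N$ context tokens. A linear self-attention (LSA) layer updates every token by

$$e_j\leftarrow\Big(I+\sum_h V_h\,G\,Q_h\Big)e_j,\qquad V_h=P_hW_{h,V},\quad Q_h=W_{h,K}^\top W_{h,Q}. \tag{1}$$

Here $P_h,W_{h,V},W_{h,K},W_{h,Q}$ are the projection, value, key and query matrices, and $G$ is the Gram matrix of the layer's own input. We call a head *scalar* if $V_h$ and $Q_h$ have rank at most one, so that its keys, queries and values can be single numbers.

A *stack* is a composition of LSA layers. A *network of width $d$* applies a linear embedding $J:\mathbb R^D\to\mathbb R^d$ to each token, then a stack, then a linear readout $R:\mathbb R^d\to\mathbb R^D$. There are no biases, positional encodings, normalizations or MLPs.

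### Data transformations induced by a learning rule

A *rule* is a map $f$ that assigns a matrix $\Delta W=f(G)\in\mathbb R^{N_y\times N_x}$ to the Gram matrix of the context. It induces the token update

$$e_j\leftarrow M_f(G)e_j=(x_j,\;y_j-f(G)x_j),\qquad M_f=\begin{pmatrix}I&0\\-f&I\end{pmatrix}. \tag{2}$$

For the test token $(x_{\rm test},0)$, the negated label entry of the output is the prediction $f(G)x_{\rm test}$. A network *emulates* $f$ if it performs (2) exactly, on every token of every prompt.

In this language, Proposition 1 of von Oswald et al. treats the degree-one rule $f(G)=\frac\eta N(G_{yx}-W_0G_{xx})$, with $\eta/N$ a fixed constant.

### The rules that can be emulated are the polynomial ones

**Proposition 1.** *Let $N_x\ge2$.*

1. *Suppose that a network of any width, depth and number of heads maps every token of every prompt to $(x_j,y_j-\Delta Wx_j)$, where $\Delta W$ depends only on the context. Then $\Delta W$ is a polynomial in $G$.*
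2. *Conversely, every polynomial rule of degree at most $k$, where $k\ge1$, is emulated by a network with one scalar head per layer, of the following size.*

| Labels | Width | Depth at most |
|---|---|---|
| $N_y=1$ | $D+1$ | $C_D\,k^{n+1}$ |
| $N_y=1$ | $D+2$ | $4m_k$ |
| $N_y\ge2$ | $D+N_y$ | $4N_y\,m_k$ |

*The constant $C_D$ depends only on $D$.*

The construction is in Appendices A.1–A.4. We add some comments on its scope.

- **Exactness.** The emulation is a polynomial identity. It assumes nothing about the size, rank or distribution of the data.
- **Examples.** Any fixed number of gradient steps on the squared loss is a polynomial rule. This remains true with momentum, and with step sizes or preconditioners that depend polynomially on $G$ and on the iterates. So is the end-to-end matrix of a deep linear network after a fixed number of such steps from a fixed initialization.
- **Width and heads.** Beyond width $D+N_y$ and one scalar head, a larger layer can save depth but cannot emulate any new rule.
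- **Where intermediate results are kept.** At width $D+1$, the extra coordinate accumulates the answer. Intermediate results are added on top of occupied coordinates, including the data, and are later removed exactly.

## 3 Extra width and large depth *are* needed

One gradient step needs no extra coordinate, so one might hope that no polynomial rule does. The next result shows otherwise. Write $x_{i,1}$ and $y_{i,1}$ for the first coordinates of $x_i$ and $y_i$, and $E_{ab}$ for the matrix units.

**Proposition 2.**

1. *Let $p>3^n$ be prime. No network of width at most $D$ emulates the rule*
$$f(G)=\Big(\sum_{i\le N}y_{i,1}x_{i,1}\Big)^pE_{11},$$
*whatever its depth and number of heads.*
2. *If networks of width $d$ and depth $L$ with $H$ heads per layer emulate all polynomial rules of degree at most $k$, then*
$$2Hd^2L+2dD\ge N_xN_y\,m_k .$$
*With one scalar head per layer, $4dL+2dD\ge N_xN_y\,m_k$.*

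The proof is in Appendix A.5. For part 1, we count the complex preimages of a generic Gram matrix. This count is multiplicative under composition and is at most $3^n$ for one layer. For the displayed rule it equals $p$.

For $N_y=1$ and $N_x\ge2$, the least width that emulates all polynomial rules is therefore exactly $D+1$. At width $D+2$, with one scalar head per layer, the least depth $L$ that serves all rules of degree at most $k$ satisfies

$$\frac{m_k}{10}-\frac D2\;\le\;L\;\le\;4m_k .$$

At width $D+1$, for fixed $D$, our upper and lower bounds differ by a factor of order $k$.

## 4 What can be learned without any extra coordinate?

We now return to the original architecture: single-head layers acting on the tokens $(x_j,y_j)$, with no embedding or readout matrix. Such a stack multiplies every token by a matrix $M(G)$. Its prediction on $(x_{\rm test},0)$ is $-M_{yx}(G)x_{\rm test}$.

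**Proposition 3.** *Let $N_x,N_y\ge1$ and $\varepsilon>0$.*

1. *Let $\mathcal K$ be a compact set of positive semidefinite matrices. Let $f$ be continuous on $\mathcal K$, with $f(0)=0$ if $0\in\mathcal K$. There is a single-head stack of width $D$ whose prediction $\hat y$ satisfies*
$$\|\hat y-f(G)x_{\rm test}\|\le\varepsilon\|x_{\rm test}\|\qquad\text{whenever }G\in\mathcal K .$$
2. *Let the context have any distribution under which $G_{xx}\ne0$ almost surely, and let $f$ be Borel measurable. There is a single-head stack of width $D$ such that, with probability at least $1-\varepsilon$, every token $e_j$ is mapped to within $\varepsilon\|e_j\|$ of $(x_j,\,y_j-f(G)x_j)$.*

The proof is in Appendices A.6 and A.7. The hypotheses on $f$ in part 1 are necessary, because $M$ is a polynomial with $M(0)=I$. Part 1 thus describes the uniform closure of these predictors completely. It covers ridge regression and the elastic net, as well as the Lasso on compact sets where $G_{xx}$ is invertible.

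### Linear attention can approach the Bayes predictor

Fix $N$ and let $y_i=Wx_i+\sigma\xi_i$. The task $(W,\sigma)$ has an arbitrary prior with $\sigma>0$ and $\mathbb E\|W\|^2<\infty$. The $\xi_i$ are independent standard Gaussian vectors. The task, the noise, the collection of context inputs and $x_{\rm test}$ are mutually independent, and $\mathbb E\|x_{\rm test}\|^2<\infty$.

**Proposition 4.** *In this model the following hold.*

1. *If $G_{xx}\neq0$ almost surely, there are single-head stacks of width $D$ whose predictions converge in probability to the Bayes predictor.*
2. *Suppose that $N_x\ge2$ and $\mathbb E\exp(c\sqrt{\operatorname{tr}G})<\infty$ for some $c>0$. Then the infimum of $\mathbb E\|\hat y-Wx_{\rm test}\|^2$ over single-head networks of width $D+N_y$ and arbitrary depth is the Bayes risk.*

The proof is in Appendix A.8. The moment condition holds for Gaussian inputs, Gaussian $W$ and bounded $\sigma$. This includes the mixed-noise experiments of Vladymyrov et al. (2024), at their finite context length.

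## 5 Discussion

Gradient descent is one member of a large class of rules that linear attention can emulate. For exact emulation, the class consists of the polynomials in the Gram matrix. For approximate prediction on compact sets, it consists of the continuous functions of the Gram matrix that vanish at zero, even at the original width. When deep trained models resemble gradient descent, the explanation must therefore involve their limited depth, the task distribution or the training procedure.

We do not claim that training finds our weights, and we do not control their size or numerical stability. Special rules such as gradient descent have far shallower constructions than a general polynomial of the same degree.

Several questions remain open. We have no depth bound for Proposition 3. For vector labels, we only locate the least width for exact emulation between $D+1$ and $D+N_y$. Proposition 2 concerns the update of all tokens, and it does not decide whether width $D$ can produce every polynomial prediction exactly on the test token alone.

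## A Appendix

### A.1 Layers as instructions

Let the *row* $z_a\in\mathbb R^{N+1}$ collect coordinate $a$ of all tokens. The current Gram matrix has entries $G_{ab}=\sum_{i\le N}z_{a,i}z_{b,i}$. A scalar head with $V=\lambda E_{ab}$ and $Q=E_{cr}$ executes the instruction

$$z_a\leftarrow z_a+\lambda\,G_{bc}\,z_r . \tag{3}$$

A *program* is a finite sequence of instructions (3) and of constant invertible linear maps applied to every token. Its *cost* is the number of instructions (3).

**Lemma 1.** *Suppose that a program leaves the test token unchanged whenever all context tokens are zero. Then it equals a stack with one scalar head per layer, whose depth is the cost of the program.*

*Proof.* Applying a constant map $T$ and then the layer $(V,Q)$ is the same as applying the layer $(T^{-1}VT,\;T^\top QT)$ and then $T$. The new head is again scalar. We can therefore move all constant maps to the end, where they multiply to one matrix. On the zero context every layer is the identity, so this matrix is the identity. ∎

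### A.2 Evaluating a polynomial with one borrowed row

**Lemma 2.** *Let $a\ne h$ be two rows and $B$ a set of other rows. Let $t_1,\dots,t_r$ be Gram entries with both indices in $B$. Let $F=\sum_{b\in B}\varphi_b\,z_b$, where the $\varphi_b$ are polynomials of degree at most $k$ in $t_1,\dots,t_r$.*

*There is a program of cost at most $4\big(\binom{r+k}{k}-1\big)$ whose only net effect is $z_a\leftarrow z_a+F$. It writes only to rows $a$ and $h$, and it works whatever these rows initially contain.*

*Proof.* Put

$$u=\begin{pmatrix}z_a\\z_h\end{pmatrix},\qquad C(t)=\begin{pmatrix}t&-1\\1&0\end{pmatrix}.$$

The update $u\leftarrow C(t_i)u$ is the instruction $z_h\leftarrow z_h-t_iz_a$ followed by the constant map $(z_a,z_h)\leftarrow(-z_h,z_a)$. It has cost one and changes no row of $B$, hence none of $t_1,\dots,t_r$. The update $u\leftarrow C(t_i)^{-1}u$ also has cost one.

For a monomial $\mu=t_{i_1}\cdots t_{i_j}$ with $i_1\le\dots\le i_j$ and $j\le k$, let $C_\mu=C(t_{i_1})\cdots C(t_{i_j})$. The entry $(C_\mu)_{11}$ equals $\mu$ plus terms of lower degree. These entries therefore form a basis of the polynomials of degree at most $k$. Choose constant linear combinations $w_\mu$ of the rows in $B$ such that

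$$\sum_\mu(C_\mu)_{11}\,w_\mu=F/2 .$$

Arrange the monomials in a tree rooted at $1$, where the parent of a monomial is obtained by deleting its last factor. Traverse the tree depth first and return to the root, acting as follows.

- When descending along an edge $t_i$, apply $C(t_i)^{-1}$ to $u$.
- When ascending along that edge, apply $C(t_i)$.
- On the first visit to $\mu$, add $w_\mu$ to $z_a$. This is a constant invertible map.

Consider $C_\mu u$, where $\mu$ is the current node. Moving along an edge leaves it unchanged, and the addition at $\mu$ increases it by $C_\mu(w_\mu,0)^\top$. So the traversal adds $F/2$ to $z_a$ and adds $F'=\sum_\mu(C_\mu)_{21}w_\mu$ to $z_h$. The row $F'$ depends only on the rows in $B$.

Now negate $z_h$, repeat the traversal, and negate $z_h$ again. Row $a$ has gained $F$, and row $h$ equals $-\big(-(z_h+F')+F'\big)=z_h$. Each edge of the tree was used four times. ∎

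### A.3 Evaluating a polynomial when no row is left to borrow

Lemma 2 needs a row $h$ on which $F$ does not depend. With only one extra coordinate there may be no such row.

**Lemma 3.** *Let $D\ge3$ and consider rows $z_0,z_1,\dots,z_D$. Let $G$ be the Gram matrix of $z_1,\dots,z_D$, and let $\varphi_1,\dots,\varphi_D$ be polynomials in $G$ of degree at most $k$. There is a program of cost $O_D(k^{n+1})$ whose only net effect is*

$$z_0\leftarrow z_0+\sum_{b=1}^D\varphi_b(G)z_b .$$

*Proof.* Write $\nu_a=G_{aa}$. For a row $F$ that is a function of $z_1,\dots,z_D$, let $\partial_{s\to r}F$ be its derivative at $t=0$ when $z_s$ is replaced by $z_s+tz_r$.

**Step 1: derivatives.** Let $\{s,r\}=\{1,2\}$. Let $F$ be either $\nu_2^bz_2$ or $\nu_1^{a+1}z_2$, with $0\le a,b\le k$. Let $\alpha$ be a polynomial of degree at most $k$ in the $D-1$ variables $\nu_c$ with $c\neq s$. We claim that

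$$z_0\leftarrow z_0+\alpha\,\partial_{s\to r}F \tag{4}$$

can be performed at cost $O_D(k^D)$. Lemma 2 provides two operations, for any constant $\lambda$.

- The shear $z_s\leftarrow z_s+\lambda\alpha z_r$ borrows row $0$ and costs $O_D(k^{D-1})$. It changes neither $\alpha$ nor $z_r$.
- The addition $z_0\leftarrow z_0+\lambda F$ borrows row $3$ and costs at most $4(k+1)$.

Let $F(t)$ be the value of $F$ after $z_s$ is replaced by $z_s+t\alpha z_r$. It is a polynomial in $t$ of degree at most $2k+2$, and $F'(0)=\alpha\,\partial_{s\to r}F$. By Lagrange interpolation, there are constants $\lambda_i$ depending only on $k$ such that

$$F'(0)=\sum_{i=0}^{2k+2}\lambda_iF(i).$$

For $i=0,\dots,2k+2$, add $\lambda_i$ times the current value of $F$ to $z_0$, and then add $\alpha z_r$ to $z_s$. Finally subtract $(2k+3)\alpha z_r$ from $z_s$. This performs (4) at the claimed cost.

**Step 2: polynomials in the diagonal.** Direct differentiation gives

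$$\partial_{2\to1}(\nu_2^bz_2)=\nu_2^bz_1+2b\,\nu_2^{b-1}G_{12}z_2,\qquad \partial_{1\to2}(\nu_1^{a+1}z_2)=2(a+1)\,\nu_1^aG_{12}z_2 .$$

Eliminating $G_{12}z_2$, we obtain

$$\nu_1^a\nu_2^b\,z_1=\nu_1^a\,\partial_{2\to1}(\nu_2^bz_2)-\frac b{a+1}\,\nu_2^{b-1}\,\partial_{1\to2}(\nu_1^{a+1}z_2), \tag{5}$$

where terms with a factor $b$ are absent when $b=0$.

Let $\varphi=\sum_{a,b}\psi_{ab}\,\nu_1^a\nu_2^b$ have degree at most $k$, with each $\psi_{ab}$ a polynomial in $\nu_3,\dots,\nu_D$. By (5),

$$\varphi z_1=\sum_{b=0}^k\Big(\sum_a\psi_{ab}\nu_1^a\Big)\partial_{2\to1}(\nu_2^bz_2)-\sum_{a=0}^k\Big(\sum_{b\ge1}\frac{b\,\psi_{ab}}{a+1}\nu_2^{b-1}\Big)\partial_{1\to2}(\nu_1^{a+1}z_2).$$

The coefficients in the first sum do not involve $\nu_2$, and those in the second do not involve $\nu_1$. All $2(k+1)$ terms thus have the form (4). So $\varphi z_1$ can be added to $z_0$ at cost $O_D(k^{D+1})$. By relabeling rows, the same holds for $\varphi z_c$ with any $1\le c\le D$.

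**Step 3: general polynomials.** Let $\mathcal U$ be the set of unit lower triangular $D\times D$ matrices whose entries below the diagonal lie in $\{0,\dots,2k\}$. It has $(2k+1)^{n-D}$ elements. Let $\mathcal S$ be the span, over $U\in\mathcal U$, of the polynomials of degree at most $k$ in the diagonal entries of $UGU^\top$.

For a diagonal matrix $\Lambda$ and $j\le k$, consider

$$\big(\operatorname{tr}(U^\top\Lambda U\,G)\big)^j=\Big(\sum_a\Lambda_{aa}(UGU^\top)_{aa}\Big)^j .$$

This lies in $\mathcal S$ for $U\in\mathcal U$, and it has degree at most $2k$ in each entry of $U$. By interpolation, it lies in $\mathcal S$ for every unit lower triangular $U$.

Every positive definite matrix has the form $U^\top\Lambda U$. Hence $\mathcal S$ contains the $j$-th powers of an open set of linear forms in $G$, and these span all homogeneous polynomials of degree $j$. So $\mathcal S$ contains every polynomial of degree at most $k$.

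Write $z^U_c=\sum_bU_{cb}z_b$. These rows have Gram matrix $UGU^\top$, and each $z_b$ is a constant combination of them. Therefore

$$\sum_b\varphi_b(G)z_b=\sum_{U\in\mathcal U}\sum_{c=1}^D\varphi_{U,c}\big(\operatorname{diag}(UGU^\top)\big)\,z_c^U$$

for some polynomials $\varphi_{U,c}$ of degree at most $k$. For each $U$, apply the constant map $U$ to rows $1,\dots,D$, use Step 2 for each $c$, and apply $U^{-1}$. The total cost is $O_D(k^{n-D}\cdot k^{D+1})$. ∎

### A.4 Proof of Proposition 1

*Part 1.* Suppose that, before some layer, every token equals $T(G)e_j$, where $G$ is the Gram matrix of the original context and $T$ is a polynomial. This holds initially with $T=J$. The current Gram matrix is then $TGT^\top$, so by (1) the same form holds after the layer. The network therefore acts as

$$e_j\mapsto M(G)e_j,\qquad M\text{ polynomial},\quad M(0)=RJ. \tag{6}$$

Applying this to the test tokens $(x,0)$ gives $\Delta W=-M_{yx}(G)$.

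*Part 2.* Use the embedding and readout

$$J(x,y)=(x,\;y,\;y-f(0)x),\qquad R(x,y,u)=(x,u).$$

It remains to add $-(f(G)-f(0))x$ to the block $u$, where $G$ is the Gram matrix of the first $D$ rows.

- If $N_y=1$, use Lemma 3. It applies because $D=N_x+1\ge3$.
- If $N_y=1$ and a further coordinate is available, borrow that row in Lemma 2, with $r=n$. The cost is at most $4m_k$.
- If $N_y\ge2$, apply Lemma 2 to each row of $u$ in turn, borrowing another row of $u$. The cost is at most $4N_ym_k$.

Each program acts as the identity when the context is zero. Lemma 1 turns it into a stack of the stated depth. ∎

### A.5 Proof of Proposition 2

*Part 1.* Suppose that a network of width $d\le D$ emulates $f$. Then $M=M_f$ on the positive semidefinite cone, and hence as polynomials. By (6), $RJ=M_f(0)=I$. So $d=D$ and $R=J^{-1}$. Conjugating every head as in Lemma 1, we may assume that $J=R=I$.

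Treat the $n$ entries of $G^{(0)}=G$ as indeterminates over $\mathbb C$. Let $G^{(l)}$ be the Gram matrix after $l$ of the $L$ layers, and let $K_l$ be the field generated over $\mathbb C$ by its entries.

The map $G^{(l-1)}\mapsto G^{(l)}$ is polynomial of degree at most $3$, and its derivative at $0$ is the identity. It is therefore dominant, and the entries of each $G^{(l)}$ are algebraically independent. The degree $[K_{l-1}:K_l]$ is the number of points in a generic fiber of this map, which is at most $3^n$ by Bézout's theorem. Consequently,

$$[K_0:K_L]=\prod_{l=1}^L[K_{l-1}:K_l]$$

has no prime factor larger than $3^n$.

Now let $c=\sum_iy_{i,1}x_{i,1}$ and $s=\sum_ix_{i,1}^2$, and let $c',s'$ be the corresponding entries of $G^{(L)}=M_fGM_f^\top$. The matrix $M_f^{-1}$ is a polynomial in $c$ alone, so $K_0=K_L(c)$. Moreover,

$$s'=s,\qquad c'=c-s\,c^p .$$

Thus $c$ is a root of $s'X^p-X+c'$. As a polynomial in $X$ and the entries of $G^{(L)}$, this is irreducible, because it is monic of degree one in $c'$. By Gauss's lemma it is irreducible over $K_L$. Hence $[K_0:K_L]=p>3^n$, a contradiction.

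*Part 2.* The matrices $V_h,Q_h,J,R$ have $2Hd^2L+2dD$ entries in total. With one scalar head per layer, writing each rank-one matrix as an outer product gives $4dL+2dD$ parameters.

The coefficients of $M_{yx}(G)$ in degrees $1,\dots,k$ are polynomial functions of these parameters. By assumption they take every value in $\mathbb R^{N_xN_ym_k}$. A polynomial map from a space of smaller dimension has an image of measure zero, which proves both inequalities. ∎

### A.6 The flows generated by attention layers

At width $D$, a layer acts on a *state* $\zeta=(G,e)$ by $(G,e)\mapsto(TGT^\top,Te)$, with $T=I+VGQ$. This formula makes sense for every symmetric $G$. To a map $A$ from symmetric matrices to $D\times D$ matrices, associate the vector field

$$X_A(G,e)=\big(A(G)G+GA(G)^\top,\;A(G)e\big).$$

**Lemma 4.** *Let $D\ge2$, and let $A$ be locally Lipschitz with $A(0)=0$. If the flow of $X_A$ exists up to time $t$ on a compact set of states, then its time-$t$ map is a uniform limit of single-head stacks on that set.*

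*Proof.* Call a locally Lipschitz $A$ *admissible* if, for every compact set of states and either sign, there are single-head stacks $\Phi_h$ with

$$\Phi_h(\zeta)=\zeta\pm hX_A(\zeta)+o(h)\qquad(h\downarrow0),$$

uniformly on that set.

An admissible $A$ satisfies the conclusion of the lemma. To see this, choose $\Phi_h$ on a compact neighborhood of the trajectories and iterate it $t/h$ times, for values of $h$ that make $t/h$ an integer. The errors obey $\delta_{i+1}\le(1+Ch)\delta_i+o(h)$, so they tend to zero uniformly, as in Euler's method.

Admissible maps have three closure properties.

- They form a vector space, by composing stacks and rescaling $h$.
- A locally Lipschitz map that is a locally uniform limit of admissible maps is admissible, by a diagonal choice of $\Phi_h$.
- If $A$ and $B$ are admissible polynomials, then so is
$$[A,B]=\partial_AB-\partial_BA+BA-AB,$$
where $\partial_A$ differentiates in the direction $AG+GA^\top$.

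For the third property, differentiation shows that $X_{[A,B]}$ is the Lie bracket of $X_A$ and $X_B$. The commutator of their flows at time $\sqrt h$ is therefore $\zeta\pm hX_{[A,B]}(\zeta)+O(h^{3/2})$, with the sign determined by their order. Each of its four factors can be replaced by a stack with error $o(h)$.

The layer $I\pm hVGQ$ shows that $G\mapsto VGQ$ is admissible. These maps span all linear maps $A$, by (3). For a linear form $\ell(G)$ and a polynomial $B$ homogeneous of degree $j$, Euler's identity gives

$$[\ell I,B]=2j\,\ell B-(\partial_B\ell)\,I. \tag{7}$$

We first obtain the quadratic multiples of $I$. For linear forms $\ell,\ell'$ and a constant matrix $T$, (7) gives

$$[\ell I,\ell'T]-[\ell'I,\ell T]=(\ell\,\partial_T\ell'-\ell'\,\partial_T\ell)\,I .$$

Take $\ell=u^\top Gu$ and $\ell'=v^\top Gv$ with $u,v$ linearly independent. Choose $T$ with $T^\top u=0$ and $T^\top v=v$. Then $\partial_T\ell=0$ and $\partial_T\ell'=2\ell'$, so $\ell\ell'I$ is admissible. Since $D\ge2$, independent pairs are dense, and the conclusion extends to all $u,v$. The forms $u^\top Gu$ span all linear forms. Hence $\varphi I$ is admissible for every homogeneous quadratic $\varphi$.

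Next, for $\varphi$ homogeneous of degree $j\ge2$, (7) gives $[\ell I,\varphi I]=2(j-1)\ell\varphi I$. By induction, $\varphi I$ is admissible for every polynomial $\varphi$ with $\varphi(0)=0$.

The last term of (7) is now known to be admissible. So whenever $B$ is admissible and homogeneous of degree $j\ge1$, so is $\ell B$. A second induction gives every polynomial $A$ with $A(0)=0$. The Weierstrass theorem and closure under limits finish the proof. ∎

The lemma extends to compositions of finitely many such flows, because each flow also exists on a compact neighborhood of the set on which it is needed. Applied to $\mathcal K\times\{\|e\|\le1\}$, it approximates the matrix acting on the tokens in operator norm, uniformly for $G\in\mathcal K$. It therefore suffices to prove Proposition 3 with flows in place of stacks.

### A.7 Proof of Proposition 3

*Part 1.* Set $f(0)=0$, so that $f$ is continuous on $\mathcal K\cup\{0\}$. By the Stone–Weierstrass theorem, we may assume that $f$ is a polynomial with $f(0)=0$. Choose $\delta>0$ such that $\|f(G)\|\le\varepsilon/3$ for all positive semidefinite $G$ with $\operatorname{tr}G\le2\delta$.

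We apply a small multiple of the rule and then amplify the label. Let

$$A_1=\begin{pmatrix}0&0\\-f(G)&0\end{pmatrix},\qquad A_2=\chi(G)\begin{pmatrix}0&0\\0&I\end{pmatrix},\qquad \chi(G)=\min\{1,\max\{0,\operatorname{tr}G/\delta\}\}.$$

Run the flow of $A_1$ for a short time $s$. Uniformly on $\mathcal K$, the Gram matrix changes by $O(s)$, and the label entry of the test token becomes $-s\,(f(G)+O(s))\,x_{\rm test}$.

Then run the flow of $A_2$ for time $\log(1/s)$. It exists because $A_2$ is bounded. It multiplies the labels by $\theta/s$ for some $\theta\in[s,1]$, and it does not decrease the trace of the Gram matrix. The prediction is

$$\theta\,(f(G)+O(s))\,x_{\rm test}.$$

If $\operatorname{tr}G\ge2\delta$ and $s$ is small, then $\chi=1$ throughout the second flow, so $\theta=1$. Otherwise $\|f(G)\|\le\varepsilon/3$. In both cases the error is at most $(\varepsilon/3+O(s))\|x_{\rm test}\|$. Take $s$ small and apply Lemma 4.

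*Part 2.* We first rescale the tokens very slightly, so that the fine digits of $\tau(G)=\operatorname{tr}G_{xx}$ record an approximate value of $f(G)$. Label updates do not change $\tau$, so this record can be read while the rule is applied.

By inner regularity, there are disjoint compact sets $\mathcal K_1,\dots,\mathcal K_m\subset\{\tau>0\}$ of total probability greater than $1-\varepsilon/2$, and constant matrices $f_i$ with $\|f-f_i\|\le\varepsilon/3$ on $\mathcal K_i$. Choose Lipschitz cutoffs $\chi_i$ with disjoint compact supports in $\{\tau>0\}$, such that $\chi_i=1$ on a neighborhood of $\mathcal K_i$.

For a small $\delta>0$, put $\omega(G)=\delta^{-1}\log\tau(G)+\omega_0$. Choose the constant $\omega_0$ so that the event $\omega(G)\in\frac1{2m}\mathbb Z$ has probability zero. Only countably many values of $\omega_0$ fail this condition. Define

$$A_1(G)=-\sum_{i=1}^m\chi_i(G)\,\sin\!\big(2\pi(\omega(G)-i/m)\big)\,I ,$$

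extended by zero outside the supports. This map is Lipschitz and vanishes at $0$.

Its flow multiplies all tokens by a common scalar $\lambda$, and hence $G$ by $\lambda^2$. Where $\chi_i=1$, it obeys

$$\dot\omega=-\frac2\delta\sin\!\big(2\pi(\omega-i/m)\big).$$

Under this equation $\omega$ moves by at most $1/2$, so $|\log\lambda|\le\delta/4$. For small $\delta$, a trajectory starting in $\mathcal K_i$ therefore stays in the region where $\chi_i=1$. Apart from the null event excluded above, $\omega$ converges to a point of $i/m+\mathbb Z$.

Run this flow for a long fixed time. Then, with probability greater than $1-\varepsilon$, the initial $G$ lies in some $\mathcal K_i$ and the final $\omega$ lies within $1/(3m)$ of $i/m+\mathbb Z$. On this event, the final values of $\tau$ belonging to different $i$ lie in disjoint compact subsets of $(0,\infty)$. Choose a Lipschitz matrix-valued function $g$ on $\mathbb R$ that equals $f_i$ on the $i$-th subset and satisfies $g(0)=0$.

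Now run, for time one, the flow of

$$A_2(G)=\begin{pmatrix}0&0\\-g(\tau(G))&0\end{pmatrix}.$$

It leaves the inputs, and hence $\tau$, unchanged. On the event above, the two flows together multiply every token by $\lambda M_{f_i}$. The $f_i$ were fixed before $\delta$, so for small $\delta$ we have $\|\lambda M_{f_i}-M_f(G)\|\le2\varepsilon/3$. Lemma 4, applied on $\bigcup_i\mathcal K_i$ with error $\varepsilon/3$, completes the proof. ∎

### A.8 Proof of Proposition 4

The likelihood of $(W,\sigma)$ is proportional to

$$\sigma^{-NN_y}\exp\Big(-\frac1{2\sigma^2}\sum_{i\le N}\|y_i-Wx_i\|^2\Big),$$

which depends on the context only through $G$. Hence $\mathbb E[W\mid\text{context}]=f^*(G)$ for a Borel function $f^*$ with $\mathbb E\|f^*(G)\|^2<\infty$. The Bayes predictor is $f^*(G)x_{\rm test}$. Part 1 follows from part 2 of Proposition 3.

For part 2, we use two classical facts.

- If a probability measure $\mu$ on a Euclidean space satisfies $\int e^{c\|z\|}d\mu<\infty$ for some $c>0$, then polynomials are dense in $L^2(\mu)$ (see Dunkl and Xu, 2014, Chapter 3).
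- A polynomial in $Z\in\mathbb R^{D\times N}$ that is invariant under $Z\mapsto ZO$ for all orthogonal $O$ is a polynomial in $ZZ^\top$ (Weyl, 1939).

Let $Z$ have the context tokens as columns. Let $\mu$ be the law of $ZO$, where $O$ is an independent Haar-distributed orthogonal matrix. Multiplication by $O$ changes neither $G=ZZ^\top$ nor $\|Z\|_F=\sqrt{\operatorname{tr}G}$.

By the first fact, $f^*(ZZ^\top)$ can be approximated in $L^2(\mu)$ by matrices of polynomials in $Z$. Averaging such a matrix over the orthogonal group does not increase the error, by Jensen's inequality and the invariance of $\mu$. By the second fact, the average is a polynomial rule $f(G)$. So $\mathbb E\|f(G)-f^*(G)\|_F^2$ can be made arbitrarily small.

Proposition 1 emulates $f$ exactly at width $D+N_y$. The risk of the resulting network exceeds the Bayes risk by

$$\mathbb E\|(f(G)-f^*(G))x_{\rm test}\|^2\le\mathbb E\|f(G)-f^*(G)\|_F^2\;\mathbb E\|x_{\rm test}\|^2 ,$$

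which is arbitrarily small. ∎
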